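# Convergence Without Finite-Time Guarantees: Linear Q-Learning Realizes Every Computable Error Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time bounds for Q-learning with linear function approximation are known under sampling conditions that make the mean dynamics exponentially stable. This paper asks whether convergence alone implies some finite-time bound, and shows that it does not. Let the behavior policy play every action, and let $\gamma^2$ exceed its smallest action probability, where $\gamma$ is the discount factor. For every computable sequence tending to zero, we construct a finite Markov decision process with rational data on which unmodified Q-learning converges almost surely to the optimal Q-function from every initial condition. With positive probability, its error follows the given sequence, up to constants and a computable change of time. As a result, there is a single convergent instance whose sample complexity has no computable bound. Moreover, almost sure convergence of linear Q-learning is $\Pi^0_3$-complete, hence strictly harder than the halting problem. The convergence is produced by the sampling noise, from which the iterates measure both their stepsize and their own error. The mean dynamics do not converge to the solution.

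## 1 Introduction

Much recent work on stochastic approximation (SA) aims to replace asymptotic convergence theorems with finite-time error bounds. For linear temporal-difference (TD) learning, the convergence theorem of [1] was followed by the bounds of [2], [3]. Q-learning with linear function approximation can diverge [4], but it converges under a condition on the behavior policy [5]. Under a closely related condition, Chen et al. [6] and Wang, Li, and Giannakis [7] gave finite-time bounds for the unmodified algorithm. The multistep approach of [7] is meant as a general device for passing from stability of the mean ordinary differential equation (ODE) to a non-asymptotic guarantee.

It is natural to ask how far this program can go. The model is finite, the data mix geometrically, and the update is piecewise linear with finitely many pieces. *If Q-learning converges in this setting, must it obey a finite-time bound?*

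The answer is no, already with two actions, uniform exploration, and any rational discount factor in $(1/\sqrt2,1)$. Theorem 1 shows that any computable sequence can be prescribed as the error profile of the algorithm. It has three consequences:

1. Almost sure convergence can be slower than any given computable rate.
2. On one fixed instance, the algorithm converges almost surely from every initial condition, yet no computable rate is valid, whatever constants are allowed.
3. Almost sure convergence is $\Pi^0_3$-complete. Neither convergence nor its failure has a complete system of checkable certificates, even with an oracle for the halting problem.

Simulating a machine by the mean ODE is only a small part of the proof. Early noise can corrupt any computation, whereas convergence must hold with probability one. Also, the mean field is homogeneous around the solution, so it carries no information on the size of the error. We use the noise to overcome both obstacles. Rectified noise drives timers that restart the computation again and again, each time before its precision runs out. The ratio of multiplicative to additive noise measures the current error, and a feedback loop steers that error to the computed target.

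Section 2 sets up the problem. Section 3 gives the construction and the main theorem, and Section 4 derives the consequences. Sections 5 and 6 discuss past work and limitations. The remaining proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $u_+=\max\{u,0\}$, and $u_-=(-u)_+$. Positive constants $c,C$ may change between lines. They may depend on the instance and the stepsize exponent, but not on time or the initial condition. The relation $A\asymp B$ means $cB\le A\le CB$. A sequence is *computable* if a program outputs its rational terms.

## 2 Background and problem set-up

Fix a finite set of at least two actions, a rational discount factor $\gamma\in(0,1)$, and a rational distribution $\pi_{\rm b}$ with full support on the actions. The behavior policy draws each action independently from $\pi_{\rm b}$. Let $p=\min_u\pi_{\rm b}(u)=\pi_{\rm b}(1)$.

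An *instance* is a finite Markov decision process (MDP) with features $\psi(s,u)\in\mathbb Q^d$, subject to the following requirements. All probabilities are rational, and rewards take finitely many rational values. The state chain is irreducible and aperiodic. The features span $\mathbb R^d$ and have norm at most one.

With $X_k=(S_k,U_k,R_k,S_{k+1})$, Q-learning is the recursion
$$
\Theta_{k+1}=\Theta_k+\epsilon_kf(\Theta_k,X_k),\qquad k\ge k_0\ge1,\tag{1}
$$
where
$$
f(\theta,(s,u,r,s'))=\psi(s,u)\Big[r+\gamma\max_{u'}\psi(s',u')^\top\theta-\psi(s,u)^\top\theta\Big].
$$
An *initial condition* is a triple $(k_0,S_{k_0},\Theta_{k_0})$. The stationary mean of $f(\theta,X_k)$ is denoted by $\bar f(\theta)$.

**Assumption 1.** We have $\gamma^2>p$.

**Assumption 2.** The stepsizes are $\epsilon_k=k^{-a}$ with $0<a\le\bar a$, for a fixed rational $\bar a<1$.

**Remark 1.** The threshold in Assumption 1 cannot be lowered. In stationarity,
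$$
\mathbb E\max_u(\psi(S,u)^\top\theta)^2\le p^{-1}\,\mathbb E(\psi(S,U)^\top\theta)^2 .
$$
If $\gamma^2<p$, then $-\bar f$ is therefore strongly monotone, and every instance satisfies the sampling condition of [6], [7]. By [6, Corollary 2.2], the mean-square error is then $O(k^{-a}\log k)$ for large $k_0$.

A *ReLU field* is a finite sum $\sum_iv_i(v_i'^\top y+b_i)_+$ with rational coefficients. It is *homogeneous* if all $b_i$ vanish. We shall often use the gate
$$
G(u,v)=\tfrac12\big[(v+u)_+-(v-u)_+\big],
$$
applied coordinatewise in $u$. It equals $u$ when $v\ge|u|$ (the gate is *open*) and $0$ when $v\le-|u|$ (the gate is *closed*). It is nondecreasing and 1-Lipschitz in $u$. The ratio $G(u,v)/u$ lies in $[0,1]$, and is at least $1/2$ when $v\ge0$.

## 3 Prescribing the error of Q-learning

### 3.1 Two instrumental results

The first result realizes a given field as a mean field. Write $\theta=(h,x)\in\mathbb R\times\mathbb R^{d-1}$ and $\mathcal K=\{\|x\|_\infty\le40h\}$.

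Our MDPs consist of a hub, whose features are zero, and disjoint paths. The *path* $[v_0,\dots,v_N]$ has states $s_0,\dots,s_N$, with $\psi(s_j,1)=v_j$ and zero features for the other actions. Action 1 leads from $s_j$ to $s_{j+1}$, where $s_{N+1}$ is the hub. All other actions lead to the hub. At the hub, the chain stays put with probability $1/2$, and otherwise enters a random path.

**Proposition 1.** *Let Assumption 1 hold, and let $F$ be a homogeneous ReLU field. Take any finite list of twin paths $[v,v'],[-v,v']$ and one-state paths $[v]$, where some of the latter pay a fair $\pm1$ reward under action 1. Suppose their features span $\mathbb R^d$. One can compute an instance that contains these paths, up to a common scaling of the features, has no other rewards, and satisfies*
$$
\bar f=c_F\widetilde F,\qquad \widetilde F(\theta)=F(\theta)+\sum_{v\in\mathcal V}c_v\,v\,(v^\top\theta)_- .\tag{2}
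$$
*Here $c_F>0$, $c_v\ge0$, and each $v=(v_h,v_x)$ in the finite set $\mathcal V$ obeys $\|v_x\|_1\le v_h/40$. In particular, $\widetilde F=F$ on $\mathcal K$.*

The second result provides a system that displays a given sequence and is only polynomially sensitive to errors.

**Proposition 2.** *Let $(\sigma_l)_{l\ge1}$ be a computable sequence in $(0,1]$. One can compute a ReLU field $g$ in variables $Y=(\tau,Y')$, a coordinate $o$ of $Y'$, an integer $\nu$, and a program for integers*
$$
N_l\ge\max\{2,1/\sigma_l,1/\sigma_{l+1}\},\qquad N_{l+1}\ge N_l^{100},
$$
*with the following properties. The $N_l$ may be taken above any prescribed computable sequence.*

*(a) The $\tau$-component of $g$ is $(1-\tau)/20$. The other components vanish when $Y'=0$ and $\tau\le1/2$.*

*(b) The solution $Y^*$ of $\dot Y=g(Y)$, $Y(0)=0$, satisfies $\|Y^*\|_\infty\le1$. For all large $l$, its coordinate $o^*$ equals a constant $o_l\asymp\sigma_l$ on $[N_l,N_l^{100}]$. On $[N_l,N_{l+1}]$, it lies between $o_l$ and $o_{l+1}$ and obeys $|\dot o^*|\le o^*$.*

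*(c) Suppose that $Y(t)=Y(0)+\int_0^tg(Y)+E(t)$ on $[0,T]$, with $\tau(0)\in[0,0.4]$, $\|Y'(0)\|\le\delta$, $\sup\|E\|\le\delta$, and $\delta(2+T)^\nu\le1$. Then for some $t_*\in[0,11]$,*
$$
\|Y(t)-Y^*(t+t_*)\|\le\delta(2+T)^\nu,\qquad 0\le t\le T .
$$

The proofs are in Appendices A and B.

### 3.2 The construction

Take $g$ and $\nu$ from Proposition 2, and fix an integer $n\ge\max\{40,\,20\nu,\,2\bar a/(1-\bar a)\}$. The coordinate $h$ sets the size of the error. The normalized vector $y=x/h$ consists of:

- a *dial* $m\in\mathbb R^2$ and a *flag* $w\in\mathbb R$;
- two *sensors* $z,z'\in\mathbb R$;
- two *timers* $u^A,u^B\in\mathbb R^n$ and a *meter* $\xi\in\mathbb R^n$;
- the *simulator* $Y$.

The dial is to rotate on the unit circle, waiting at the angles $0$ and $\pi$ until the corresponding timer expires. Choose a computable Lipschitz function $\omega(\vartheta,u^A,u^B)\in[-1,1]$, which is $2\pi$-periodic in $\vartheta$, such that:

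- $\omega=1$ unless $|\vartheta|<0.1$ and $\|u^A\|_\infty<2$, or $|\vartheta-\pi|<0.1$ and $\|u^B\|_\infty<2$;
- $\omega=-1$ if $|\vartheta|\le0.05$ and $\|u^A\|_\infty\le1$, or $|\vartheta-\pi|\le0.05$ and $\|u^B\|_\infty\le1$.

Let $\chi$ equal $1$ on $[0,0.5]$, equal $-1$ on $[0.9,\infty)$, and be affine in between. ReLU fields are dense among continuous fields on a compact box [8]. By enumeration, we can thus find a ReLU field $\Xi$ that is within $0.01$ of
$$
\Big(10(1-\|m\|)m+\omega(\arg m,u^A,u^B)(-m_2,m_1),\ \ \chi(\|m\|)-w\Big)
$$
whenever $\|y\|_\infty\le40$. The dial operates four gates through the signals
$$
\begin{aligned}
v_A&=800(m_1-0.85),& v_\downarrow&=800(m_2-0.85),\\
v_B&=800(-m_1-0.85),& v_\uparrow&=800(-m_2-0.85).
\end{aligned}
$$

Write $\mathsf Su=(0,u_1,\dots,u_{n-1})$. Define a ReLU field $H(y)$ and a scalar $\rho(y)$ by
$$
\begin{aligned}
H_{(m,w)}&=\Xi,\qquad H_z=-z,\qquad H_{z'}=-z',\\
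H_{u^A}&=|z|e_1+\mathsf Su^A-\Lambda G(u^A,v_B),\\
H_{u^B}&=|z|e_1+\mathsf Su^B-\Lambda G(u^B,v_A),\\
H_{\xi}&=|z'|e_1+\mathsf S\xi-\Lambda G(\xi,v_B),\\
H_Y&=g(Y)-\Lambda G(Y,v_A),\\
\rho&=\mu\,[\,G(o,v_\uparrow)-G(\xi_n,v_\downarrow)-w_+\,].
\end{aligned}\tag{3}
$$
Replace each affine expression $v^\top y+b$ by $v^\top x+bh$. This gives homogeneous maps $\widehat H$ and $\widehat\rho$, which equal $hH(x/h)$ and $h\rho(x/h)$ for $h>0$. The field to be realized is
$$
F_x=\widehat H-\Lambda'G(x,-10h),\qquad F_h=\widehat\rho+\Lambda'h_- .\tag{4}
$$
The rational constants $\Lambda$ (large), $\mu\le10^{-6}$ (small), and $\Lambda'$ (large) are chosen in this order. Appendix D states the requirements, all of which are effective.

Let $\theta^\circ$ have $h=1$, $m=(1,0)$, $w=-1$, and all other coordinates zero. Apply Proposition 1 to $F$ with the following list, where $e_h,e_z,e_{z'}$ are coordinate vectors:

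- the twins $[\pm e_z,e_h]$ and $[\pm e_{z'},e_h]$;
- the paths $[e_z]$ and $[\theta^\circ]$, both with $\pm1$ rewards;
- the paths $[v]$, for $v$ in a rational orthogonal basis of $(\theta^\circ)^\perp$.

This completes the instance. All expected rewards vanish, so the optimal Q-function is zero and is represented exactly by $\theta^*=0$.

The mechanism is as follows. At stepsize $\epsilon$, the unnormalized sensors fluctuate at sizes $\sqrt\epsilon(1+h)$ and $\sqrt\epsilon\,h$. So when timer $A$ expires, the meter reads about $h/(1+h)$, and $\log h$ is lowered in proportion. The simulator then runs from scratch until timer $B$ expires, and $\log h$ is raised in proportion to its latest output. The two effects balance at $h\asymp\sigma_l$.

### 3.3 Main result

Put $t_k=c_F\sum_{i=1}^{k-1}\epsilon_i$. Let $\theta(t)$ interpolate the points $\theta(t_k)=\Theta_k$ linearly, and let $\epsilon(t)=\epsilon_k$ on $[t_k,t_{k+1})$. Then $\epsilon(t)\asymp t^{-a/(1-a)}$, so
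$$
\epsilon(t)^{-1/n}=O(\sqrt t).\tag{5}
$$
In particular, the stepsize changes by a factor $1+o(1)$ over windows of this length.

Let $M(t)=\theta(t)-\int_{t_{k_0}}^t\widetilde F(\theta)$ be the accumulated noise. Put $\mathcal F_k=\sigma(X_j:j<k)$ and $\eta=1/(40n)$.

With $\epsilon=\epsilon(t)$, call a window $[t,t+T]$ *tame* if $T\le\epsilon^{-1/n}$, $h(t)\ge\epsilon^{1/3}$, and throughout the window $\theta\in\mathcal K$ and $h(t)/2\le h\le2h(t)$. Set $B_i=h(t)$ if $i$ is $z'$ or a coordinate of $\xi$, and $B_i=1+h(t)$ for every other coordinate.

**Lemma 1.** *Let $\mathcal E_k$ be the event that the following hold for all $t\ge t_k$. First,*
$$
\sup_{0\le s\le1}\|M(t+s)-M(t)\|\le\epsilon^{1/2-\eta}(1+\|\theta(t)\|).\tag{6}
$$
*Second, on every tame window and for every coordinate $i$,*
$$
|M_i(t+T)-M_i(t)|\le\epsilon^{1/2-\eta}\sqrt{1+T}\,B_i .\tag{7}
$$
*Third, on every tame window with $T\ge\epsilon^{-3\eta}$, and for $i\in\{z,z'\}$,*
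$$
\int_t^{t+T}|Z_i(s)|\,ds\asymp\sqrt\epsilon\,B_iT,\qquad Z_i(s):=\int_t^se^{-(s-s')}\,dM_i(s').\tag{8}
$$
*Then $\Pr(\mathcal E_k\mid\mathcal F_k)\to1$ as $k\to\infty$, uniformly in the past and the initial condition.*

**Lemma 2.** *Let $k$ be large and let $\mathcal E_k$ hold. Consider an interval that starts at $t'\ge t_k$ and on which $\|\theta(t)\|\ge\epsilon(t)^{1/4}$. Until the interval ends, the trajectory passes through the following three periods, in order.*

*(a) First, $\|\theta(t)\|\le Ce^{-c(t-t')}\|\theta(t')\|$. This period is empty if the direction of $\theta(t')$ is close to that of $\theta^\circ$.*

*(b) Next, for a time at most $\epsilon^{-1/n}$, the norm changes by a factor at most $\epsilon^{-1/8}$.*

*(c) Thereafter $\theta\in\mathcal K$, and time splits into cycles of length at most $\epsilon^{-1/n}$. In each cycle, $h$ varies by a factor less than 2. Its initial and final values $h$ and $h^+$ satisfy*
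$$
c\,o^--C\min\{h,1\}-C\epsilon^{1/10}\ \le\ \log\frac{h^+}{h}\ \le\ C\,o^+-c\min\{h,1\}+C\epsilon^{1/10},\tag{9}
$$
*where $o^-$ and $o^+$ are the minimum and maximum of $o^*$ on $[\epsilon^{-1/(5n)},\epsilon^{-1/n}]$.*

*In (b) and (c), $\epsilon$ is the stepsize at the start of the period or cycle.*

The lemmas are proved in Appendices C and D. They lead to the main result, which is proved in Appendix E.

**Theorem 1.** *Let Assumption 1 hold, and let $(\sigma_l)$ be a computable sequence in $(0,1]$. From its program and $\bar a$, one can compute an instance whose optimal Q-function is zero, together with a computable sequence $0<\beta_l\le1/2$ satisfying $\beta_{l+1}\le\beta_l^2$. For large $k$, define $l=l(k)$ by $\beta_{l+1}<\epsilon_k\le\beta_l$. The following hold for all stepsizes in Assumption 2 and every initial condition.*

*(i) With positive probability,*
$$
\|\Theta_k\|\ge c\min\{\sigma_l,\sigma_{l+1}\}\quad\text{for all large }k .
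$$
*If $\Theta_{k_0}=\theta^\circ$, this probability tends to one as $k_0\to\infty$.*

*(ii) If $\sigma_l\to0$, then almost surely*
$$
\|\Theta_k\|\le C\max\{\sigma_l,\sigma_{l+1}\}\quad\text{for all large }k .
$$

*The $\beta_l$ may be taken below any prescribed positive computable sequence.*

**Remark 2.** If the mean ODE starts at $\theta^\circ$, then the sensors and timers stay at zero, the dial never passes its barrier, and $h\equiv1$. So the origin is not globally attractive for the ODE, and no Lyapunov function as in [7, Assumption 2] exists. The convergence in (ii) is due to the noise.

## 4 Applications to finite-time analysis

Assumptions 1 and 2 remain in force. Since $k\ge1/\epsilon_k\ge1/\beta_{l(k)}$, we have $k\ge l(k)$. Since $\beta_{l+1}\le\beta_l^2$, every large $l$ equals $l(k)$ for some $k$.

### 4.1 Arbitrarily slow convergence

**Corollary 1.** *Let $b_k\downarrow0$ be computable. There is an instance on which, from every initial condition, $\Theta_k\to0$ almost surely, while with positive probability $\|\Theta_k\|\ge b_k$ for all large $k$.*

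*Proof.* Compute $k_l$ with $b_{k_l}\le l^{-2}$. Apply Theorem 1 with $\sigma_l=1/l$ and $\beta_l\le1/k_l$. For large $k$ and $l=l(k)$, we have $b_k\le l^{-2}\le c/(l+1)$. ∎

### 4.2 A convergent instance with no finite-time bound

Call a function $K$ a *sample complexity bound* if
$$
\Pr(\|\Theta_k\|>1/j)\le1/j\qquad\text{for all }j\ge1\text{ and }k\ge K(j).
$$

**Corollary 2.** *There is one instance such that, for all stepsizes in Assumption 2 and every initial condition, $\Theta_k\to0$ almost surely and no sample complexity bound is computable. In particular, $\mathbb E\|\Theta_k\|^2=O(b_k)$ fails for every computable $b_k\downarrow0$.*

*Proof.* Let $i_1,i_2,\dots$ enumerate the halting set, viewed as a set of positive integers, without repetition. Put $\sigma_{2l-1}=\sigma_{2l}=1/i_l$. This sequence tends to zero, so Theorem 1(ii) gives convergence.

By Theorem 1(i), there are $q>0$ and $k_1$ such that $\Pr(\|\Theta_k\|\ge c/i_l)\ge q$ whenever $k\ge k_1$ and $l(k)=2l-1$. Let $K$ be a sample complexity bound, and let $i$ be so large that $i^{-2}<\min\{q,c/i\}$. Suppose that $i=i_l$ with $2l-1\ge\max\{K(i^2),k_1\}$. Then any $k$ with $l(k)=2l-1$ contradicts the definition of $K(i^2)$.

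Thus a large integer $i$ belongs to the halting set exactly when it appears among the first $\max\{K(i^2),k_1\}$ terms of the enumeration. Hence $K$ is not computable. The last claim follows from Markov's inequality. ∎

### 4.3 The exact complexity of convergence

A property is $\Pi^0_3$ if it has the form $\forall\exists\forall$ followed by a decidable relation.

**Corollary 3.** *Fix a rational $a\in(0,1)$, and start (1) at $\Theta_1=0$ in a designated state. The set of instances on which $\Theta_k\to0$ almost surely is $\Pi^0_3$-complete under many-one reductions.*

*Proof.* Convergence is equivalent to
$$
\forall j\ \exists K\ \forall K':\quad\Pr\Big(\max_{K\le k\le K'}\|\Theta_k\|>1/j\Big)\le1/j .
$$
The inner relation is decidable, since it involves finitely many trajectories with algebraic iterates.

For hardness, recall that finiteness of a computably enumerable set is $\Sigma^0_2$-complete [9]. So every $\Pi^0_3$ set $\mathcal P$ has a decidable relation $D$ with this property: $e\in\mathcal P$ exactly when, for each $i$, only finitely many $l$ satisfy $D(e,i,l)$. Set
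$$
\sigma_{2l-1}=\sigma_{2l}=1\big/\min\big(\{l\}\cup\{1\le i\le l:D(e,i,l)\}\big).
$$
If $e\in\mathcal P$, then $\sigma_l\to0$, and Theorem 1(ii) gives convergence. Otherwise $\limsup_l\sigma_{2l}>0$, and Theorem 1(i) excludes almost sure convergence. ∎

## 5 Comparison to past work

The convergence and finite-time results for linear Q-learning in [5], [6], [7] assume conditions that stabilize the mean dynamics. Lee and Lim [10] study the algorithm as a switching system. General moment bounds for SA with stable mean dynamics are developed in [11], [12]. For linear TD learning with a constant stepsize, the first two moments are governed exactly by a linear system [13]. These results lie on the stable side of the problem. Theorem 1 shows that some such hypothesis is needed for a rate, even when almost sure convergence is already known. We know of no earlier instance of linear Q-learning that converges without a computable rate.

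Stability is undecidable for saturated linear systems [14] and for polynomial vector fields [15], [16]. Online gradient descent on designed data can carry out polynomial-space computations [17]. Those results concern deterministic dynamics. Ours concern the sampled recursion, from every initial condition. Noncomputable rates also occur in the ergodic theorem for computable systems [18]. Here the system is a finite rational table, and the data chain returns to one state within a bounded number of steps.

Several ingredients are borrowed. Storing stacks in real numbers follows [19], and the alternating two-phase simulation follows [20]. That weak noise can set the period of a cycle is familiar from heteroclinic dynamics [21]. The martingale decomposition in Appendix C is the standard one of [22]. The expanding path in Appendix A is related to the classical divergence examples [4], [23]. The sequence in Corollary 2 is of the kind introduced by Specker [24]. The new step is the noise-driven loop that restarts the computation, measures the error, and regulates it.

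## 6 Conclusions

Once $\gamma^2$ exceeds the smallest exploration probability, almost sure convergence of linear Q-learning implies no computable rate. Up to constants and a change of time, every computable null sequence occurs as an error profile.

The instances are large and rely on exact cancellations, so we make no claim about typical features. The upper bound is almost sure, and we have not proved it in mean square. The stepsize $1/k$ is not covered. It remains open whether the phenomenon can survive small random perturbations of the instance.

## Appendix A. Proof of Proposition 1

The stationary probability of the state $s_j$ on a path is $p^j$ times that of $s_0$. The latter is proportional to the probability of entering the path. Rewards have mean zero. Up to a positive factor, $\bar f$ is therefore the sum, weighted by the entrance probabilities, of the fields
$$
\Gamma_{[v_0,\dots,v_N]}(\theta)=\sum_{j=0}^Np^jv_j\big[\gamma(v_{j+1}^\top\theta)_+-v_j^\top\theta\big],\qquad v_{N+1}=0 .
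$$
Any positive rational weights can be used after normalization. Two special cases are
$$
\Gamma_{[v]}=-vv^\top\theta,\qquad\Gamma_{[v,v']}=\gamma v(v'^\top\theta)_+-(vv^\top+p\,v'v'^\top)\theta .
$$

By Assumption 1, there is a rational $\varrho\in(1/\gamma,1/\sqrt p)$. The sums $\Sigma_N=\sum_{j=0}^N(p\varrho^2)^j$ converge, so $\kappa:=\gamma\varrho\Sigma_{N-1}-\Sigma_N>0$ for some $N$. Using $u_+=u+u_-$, we obtain
$$
\Gamma_{[v,\varrho v,\dots,\varrho^Nv]}=\kappa\,vv^\top\theta+\gamma\varrho\Sigma_{N-1}\,v(v^\top\theta)_- .\tag{10}
$$

Give each listed path weight one. The nonlinear terms of twins then cancel. For each term $v(v'^\top\theta)_+$ of $F$, add the path $[v,v']$ with weight $1/\gamma$. The total is $F(\theta)-A\theta$, where $A$ is rational and symmetric.

Consider the basis formed by $e_h$ and the vectors $e_h+e_i/40$, where $i$ runs over the coordinates of $x$. Let $\mathcal V$ consist of all sums of two basis vectors, with repetition allowed. The matrices $vv^\top$, $v\in\mathcal V$, span the symmetric matrices, so $A=\sum_va_vvv^\top$ with rational $a_v$.

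If $a_v<0$, add $[v]$ with weight $|a_v|$. If $a_v>0$, add the path in (10) with weight $a_v/\kappa$. This gives (2).

Finally, scale all features by a common positive rational so that their norms are at most one. This multiplies $\bar f$ by a positive constant. The chain is irreducible, and the loop at the hub makes it aperiodic. ∎

## Appendix B. Proof of Proposition 2

**Clock and pulses.** Let
$$
\dot\tau=(1-\tau)/20,\qquad\dot\zeta_1=-\zeta_2,\qquad\dot\zeta_2=\zeta_1-I(\tau).
$$
Here $I\ge0$ is a rational hat function supported on a short interval with left endpoint $1/2$, and $\int I(\tau(t))\,dt\in(0.995,1)$. For a short enough interval, $|\zeta_1|\le0.1$ while $I$ acts. Afterwards, up to a shift of time, $\zeta=\varrho(\cos t,\sin t)$ with $\varrho\in(0.99,1)$, starting near $t=-\pi/2$.

Set $\dot q^\pm=W(\pm\zeta)$, where
$$
25\,W(\zeta)=(24\zeta_1-7\zeta_2-24)_+-2(25\zeta_1-24)_++(24\zeta_1+7\zeta_2-24)_+ .
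$$
These drifts vanish while $I$ acts. Let $\alpha=\arccos(24/25)$. Let $b_0(t)=(\varrho\cos t-24/25)_+$ for $|t|\le\pi$, and $b_0(t)=0$ otherwise. On $[-\pi,\pi]$,
$$
W(\zeta(t))=b_0(t+\alpha)-2b_0(t)+b_0(t-\alpha)=\ddot\kappa^*(t),\qquad\kappa^*(t):=\int(\alpha-|s|)_+b_0(t-s)\,ds .
$$
The function $\kappa^*$ is even and supported in $[-2\alpha,2\alpha]\subset(-\pi/2,\pi/2)$. It satisfies $\kappa^*(0)>0$ and $|\dot\kappa^*|\le1/40$. Thus $q^+$ repeats $\dot\kappa^*$ with period $2\pi$, and $q^-$ does the same half a period later.

**Stack operations.** Fix an integer $K$ with $K\kappa^*(0)>3$. Choose $t_0>0$ such that $K\kappa^*\ge3$ on $[-t_0,t_0]$. For a bit $\iota$ and $\lambda>0$, let $P_{\iota,\lambda}:\mathbb R\to\mathbb R$ be the solution map over $[-\pi/2,\pi/2]$ of
$$
\dot r=\lambda G(\iota-r,K\kappa^*(t)-3).\tag{11}
$$
This map preserves $[0,1]$, is 1-Lipschitz, and satisfies $|P_{\iota,\lambda}(r)-\iota|\le e^{-\lambda t_0}|r-\iota|$.

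Since $\kappa^*$ is even, changing the sign of (11) produces exactly the inverse map. The inverse is $e^{\lambda\pi}$-Lipschitz. We use $P_{\iota,\lambda}$ to push $\iota$ onto a stack, and its inverse to pop $\iota$.

**The program.** The numbers $P_{0,1}^j(P_{1,1}(0))$, $j\ge0$, are positive computable reals with successive ratios in $[e^{-\pi},e^{-t_0}]$. Hence one can compute $j_l$ such that $o_l:=P_{0,1}^{j_l}(P_{1,1}(0))\asymp\sigma_l$.

Take a Turing machine that first applies $P_{1,1}$ to an output register. In stage $l$, it computes $j_l$ and moves the output monotonically to $o_l$ by the operations $P_{0,1}^{\pm1}$. It then picks $N_l$ above all the required lower bounds and above $8^i$, where $i$ is its current step count. Finally, it idles for $N_l^{100}$ steps.

Slow this machine down by counting through all $i$-bit strings before its $i$-th step. That step then occurs at a time between $2^i$ and $O(4^i)$. By time $t$, the slowed machine has used $O(\log t)$ cells and issued $O(\log t)$ output operations.

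Implement it with binary stacks that are never popped when empty. Store each bit of the control state on a further stack, which is only pushed. Let $J$ be the total number of stacks. An empty stack reads as 0, and the initial control state is coded by zeros. Each step is then determined by the vector $b\in\{0,1\}^J$ of top bits.

**The field.** Let $r^+\in\mathbb R^J$ hold the stacks, and let $r^-\in\mathbb R^J$ hold copies of their top bits. Choose an integer $\lambda$ with $e^{-\lambda t_0}\le1/(8J)$, and put
$$
\ell_b(r)=1-2\sum_i(1-2b_i)(r_i-b_i).
$$
If $\|r-b'\|_\infty\le1/(4J)$ for a bit vector $b'$, then $\ell_b(r)\ge1/2$ for $b=b'$, and $\ell_b(r)\le-1/2$ otherwise. Define
$$
\dot\kappa_b^\pm=G(q^\pm,\ell_b(r^\mp)),\qquad
\dot r_i^\pm=\lambda\sum_b\varsigma^\pm_{i,b}\,G(\iota^\pm_{i,b}-r_i^\pm,K\kappa_b^\pm-3).
$$
For $r^-$, take $\varsigma^-_{i,b}=1$ and $\iota^-_{i,b}=b_i$. For $r^+$, take $\varsigma^+_{i,b}=1,-1,0$ for a push, a pop, or no operation, respectively, and let $\iota^+_{i,b}$ be the bit involved. The output $o$ obeys an equation of the same form as $r_i^+$, with $\lambda$ replaced by 1.

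Start from zero and argue by induction on half-periods. During a pulse of $q^\pm$, the group $r^\mp$ is constant and within $1/(8J)$ of its top bits. Exactly one variable $\kappa^\pm_b$ follows $\kappa^*$, and the others remain zero. The system thus alternately performs one machine step and copies the top bits. This proves (b), and (a) is immediate from the equations.

**Sensitivity.** Choose $t_*$ with $\tau^*(t_*)=\tau(0)$, and write $T'=2+T$. Successive integration bounds the errors in $\tau$, $\zeta$, and $q^\pm$ by $C\delta$, $C\delta T'$, and $C\delta T'^2$, respectively.

Work up to the first time that some error reaches $1/(8J)$. Until then, the selector gates are correctly open or closed during pulses. Outside pulses, their outputs are bounded by the error in $q^\pm$. So the errors in $\kappa_b^\pm$ are at most $C\delta T'^3$. By Gronwall's inequality, each half-period applies the correct operation to each register, up to an additive error $C\delta T'^3$.

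After cancellation, any consecutive block of operations on one register reduces to $O(\log T')$ pops followed by pushes. Its Lipschitz constant is therefore at most $T'^C$. Summing the propagated errors over $O(T')$ half-periods gives a bound $\delta T'^{C}$, with $C$ computable from the machine. For sufficiently large $\nu$, the hypothesis $\delta T'^\nu\le1$ keeps this bound below $1/(8J)$. This proves (c). ∎

## Appendix C. Proof of Lemma 1

**Martingale decomposition.** Let $\hat f(\theta,s)$ be the expected sum of $f(\theta,X_j)-\bar f(\theta)$ from state $s$ until the hub is reached. Set $\hat f=0$ at the hub. This function is Lipschitz in $\theta$ and solves the Poisson equation, so
$$
D_j(\theta)=f(\theta,X_j)-\bar f(\theta)+\hat f(\theta,S_{j+1})-\hat f(\theta,S_j)
$$
has conditional mean zero given $\mathcal F_j$.

We have $\|D_j(\theta)\|\le C(1+\|\theta\|)$. The reward-bearing features vanish in the coordinates $z'$ and $\xi$. In those coordinates $f(0,\cdot)=0$, and the bound improves to $C\|\theta\|$.

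By summation by parts, the increment of $M$ over a window of length $T\le\epsilon^{-1/n}$ equals
$$
\sum_j\epsilon_jD_j(\Theta_j)+O\big(\epsilon(1+T)(1+\sup\|\theta\|)\big),\tag{12}
$$
where the sum runs over the steps in the window. On a tame window, the remainder is $o(\sqrt\epsilon B_i)$, because $h\ge\epsilon^{1/3}$ and $n\ge40$. It also covers the rounding of endpoints to grid times. We may therefore work with grid windows, after relaxing the constants in the definition of tameness.

**Proof of (6) and (7).** On a unit window, $1+\|\theta\|\le C(1+\|\theta(t)\|)$ deterministically.

For a general window, replace $\Theta_j$ in (12) by $\theta(t)$ whenever $\Theta_j$ violates the relaxed tameness constraints. Call the resulting martingale differences $\widetilde D_j$. They are unchanged if the window is tame, and they always satisfy $|\widetilde D_{j,i}|\le CB_i$.

Since $\sum_j\epsilon_j^2\le C\epsilon(1+T)$, the Burkholder and Markov inequalities show that (6) or (7) fails on a given window with conditional probability at most $C_q\epsilon^{\eta q}$, for every $q\ge2$.

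**Proof of (8).** Fix $i\in\{z,z'\}$. On a tame window, $Z_i$ differs by $o(\sqrt\epsilon B_i)$ from
$$
\widetilde Z(s)=\sum_{t\le t_j<s}e^{-(s-t_j)}\epsilon_j\widetilde D_{j,i}.
$$
Write $\widetilde Z(s)=e^{-1}\widetilde Z(s-1)+\Upsilon(s)$, and let $\mathbb E_{s-1}$ denote conditioning on the steps with $t_j<s-1$. Then $\Upsilon(s)$ is conditionally centered, with conditional $L^q$ norm at most $C_q\sqrt\epsilon B_i$.

We next bound its variance from below. At the hub, entering one twin rather than the other changes $D_{j,i}(\theta)$ by a fixed nonzero multiple of $h$. So the conditional variance there is at least $c\,h(t)^2$. For $i=z$, the random reward also gives conditional variance at least $c$ at the state $[e_z]$. The hub is visited within a bounded number of steps, and $[e_z]$ follows it with fixed probability. Hence, for $s\ge t+1$,
$$
\mathbb E_{s-1}\Upsilon(s)^2\ge c\,\epsilon B_i^2 .
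$$

Together with the fourth moment bound, Hölder's inequality gives $\mathbb E_{s-1}|\Upsilon(s)|\ge c\sqrt\epsilon B_i$. Any centered $\Upsilon$ and constant $b$ satisfy $\mathbb E|b+\Upsilon|\ge\frac12\mathbb E|\Upsilon|$. It follows that
$$
\mathbb E_{s-1}|\widetilde Z(s)|\ge c\sqrt\epsilon B_i\quad(s\ge t+1),\qquad\mathbb E_{s-1}|\Upsilon(s)|\le C\sqrt\epsilon B_i .
$$

Along times spaced one unit apart, the variables $|\widetilde Z(s)|-\mathbb E_{s-1}|\widetilde Z(s)|$ are martingale differences with $L^q$ norms at most $C_q\sqrt\epsilon B_i$. The same is true with $\Upsilon$ in place of $\widetilde Z$. Apply Burkholder's inequality, and integrate over the offset of the times. Both centered integrals then have $L^q$ norm at most $C_q\sqrt{\epsilon T}B_i$.

Finally, $\int|\widetilde Z|\le2\int|\Upsilon|$ by the recursion for $\widetilde Z$. So (8) fails with conditional probability at most $C_qT^{-q/2}\le C_q\epsilon^{\eta q}$.

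**Union bound.** At most $C\epsilon_j^{-2}$ grid windows start at $t_j$. Therefore
$$
\Pr(\mathcal E_k^c\mid\mathcal F_k)\le C_q\sum_{j\ge k}j^{-a(\eta q-2)},
$$
which tends to zero when $q$ is large. ∎

## Appendix D. Proof of Lemma 2

On the given interval, (6) bounds the noise per unit time by $o(\|\theta\|)$. On each unit window, subtracting the increment of $M$ from $\theta$ gives a differentiable path. This path is within $o(\|\theta\|)$ of $\theta$, and it solves $\dot\theta=\widetilde F(\theta)$ up to an error $o(\|\theta\|)$. Strict differential inequalities thus carry over to $\theta$, with relative errors $o(1)$.

**Step 1: entering the cone.** For $b\in\{20,30\}$, let $V_b=\|x\|_\infty-bh$. The extra terms in (2) cannot increase $V_b$.

Where $\|x\|_\infty\ge20h$, the term $-\Lambda'G(x,-10h)$ decreases $\|x\|_\infty$ at rate at least $\Lambda'\|x\|_\infty/4$. In this region, the upper derivative along the ODE therefore satisfies
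$$
\dot V_b\le L\|\theta\|-\Lambda'\big(\|x\|_\infty/4+20h_-\big),
$$
with $L$ independent of $\Lambda'$. Also $\|\theta\|\le C(\|x\|_\infty+h_-)$ there. Choose $\Lambda'$ so that $\dot V_b\le-\|\theta\|$ throughout the region.

While $V_{30}>0$, we have $V_{20}\asymp\|\theta\|$, so the norm decays exponentially. Once $V_{30}\le0$, the inequality keeps $V_{30}\le o(\|\theta\|)$. From then on, $\theta\in\mathcal K$, $\|\theta\|\asymp h$, $\widetilde F=F$, and $|\rho|\le120\mu$.

**Step 2: the dial.** In $\mathcal K$, the drift of the normalized pair $(m,w)$ is within $0.02$ of its ideal value, apart from the inward term acting on coordinates larger than 10 in magnitude.

While $\|m\|<1/3$, the four gates are closed. After a bounded time $w\ge1/2$, and $h$ decays exponentially. We end period (a) at the first time when $V_{30}\le0$ has occurred and $\|m\|\ge1/3$. This proves (a).

After a further bounded time, and from then on, we have $w<0$ and $0.95\le\|m\|\le1.05$. The angular drift is then within $0.03$ of $\omega$. Each gate is open within angle $0.3$ of its axis, and closed beyond angle $0.75$. In particular, no two gates act at once.

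A *phase* lasts from the first passage of the angle through $j\pi-0.25$ to its first passage through $j\pi+0.25$. It has type $A$ for even $j$ and type $B$ for odd $j$. Its length $T_j$ is at least $0.4$. During a phase, the gate of that type is open and the other three are closed.

Between consecutive phases is a *transit* of length at most 3. In it, the gate $v_\downarrow$ (after $A$) or $v_\uparrow$ (after $B$) is open for at least $0.4$ units of time.

The drift of $h$ vanishes in phases, and it changes $\log h$ by less than $10^{-3}$ in a transit. By (7) and a first-exit argument, every window of length at most $\epsilon^{-1/n}$ that meets at most four phases is tame, and $h$ varies on it by less than one percent. On such windows, we divide all coordinates by a fixed value of $h$ from the window.

**Step 3: the sensors.** Put $\varphi=\sqrt\epsilon(1+h)/h$, so that $\sqrt\epsilon\le\varphi\le C\epsilon^{1/4}$. The sensors contract at rate at least one, while $\log h$ changes by at most $10^{-3}$ per unit time. After waiting a time $\log(1/\epsilon)$, inequality (7) on unit windows gives, from then on,
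$$
|z|\le C\epsilon^{-\eta}\varphi,\qquad|z'|\le C\epsilon^{1/2-\eta}.\tag{13}
$$
The sensor drifts are now exactly $-z$ and $-z'$. By (8) and (13), on tame windows of length $T\ge\epsilon^{-3\eta}$,
$$
\int|z|\asymp\varphi T,\qquad\int|z'|\asymp\sqrt\epsilon\,T .\tag{14}
$$

**Step 4: the lengths of phases.** Let $u$ be the timer of the current phase. It is undamped during that phase. We first show that, from any time after the wait in Step 3, the phase ends within time $C\varphi^{-1/n}$.

If $\|u\|_\infty$ reaches 9, it stays above 3 for one unit of time, and the phase ends. So if the phase continues for time $T+1$, the timer is a linear chain of integrators for time $T$.

Take $T=C_1\varphi^{-1/n}$, and form the $n$-th finite difference of $u_n$ with step $T/n$. The initial values contribute a polynomial of degree less than $n$, which disappears. The input $|z|$ is integrated against a nonnegative B-spline kernel, which is at least $cT^{n-1}$ on the middle third of the window. By (14), it contributes at least $c\varphi T^n$. By (7), the noise contributes $O(\epsilon^{-\eta}\varphi T^{n-1/2})=o(\varphi T^n)$.

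The finite difference is at most $9\cdot2^n$ in magnitude. For large $C_1$, this is a contradiction. In particular,
$$
T_j\le C\varphi^{-1/n}\le C\epsilon^{-1/(2n)}.\tag{15}
$$

For a lower bound, note that $u$ was damped throughout phase $j-1$. At the end of that phase,
$$
\|u\|_\infty\le80e^{-(\Lambda-1)T_{j-1}}+C\epsilon^{-\eta}\varphi .
$$
Afterwards, all damping terms still oppose the sign of their coordinate. Successive integration using (7), (13), and (14) gives, a time $s$ later and until phase $j$ ends,
$$
\|u\|_\infty\le C_n(1+s)^{n-1}e^{-(\Lambda-1)T_{j-1}}+C\varphi(s+\epsilon^{-4\eta})^n,\tag{16}
$$
where $C_n$ depends only on $n$.

Phase $j$ cannot end before $\|u\|_\infty$ exceeds $0.9$. Choose $\Lambda\ge3$ so that
$$
C_n(4+2T)^{n-1}e^{-(\Lambda-1)T}\le\tfrac12\qquad\text{for all }T\ge0.4 .
$$
Also require $\Lambda-1$ to exceed the sup-norm Lipschitz constant of $g$. Since $\epsilon^{-4\eta}=o(\varphi^{-1/n})$, inequality (16) yields
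$$
T_j\ge\min\{2T_{j-1},\,c\varphi^{-1/n}\}.
$$
Once $T_{j-1}\ge\log(1/\epsilon)$, the first term of (16) is $o(1)$ by (15). Thus, after $O(\log\log(1/\epsilon))$ phases, every phase satisfies
$$
T_j\asymp\varphi^{-1/n},\qquad c\,\epsilon^{-1/(4n)}\le T_j\le C\epsilon^{-1/(2n)}.\tag{17}
$$

We end period (b) at the first start of an $A$-phase that follows two such phases. Its length is at most $\epsilon^{-1/n}$ by (15). During it, $\log h$ changes by at most $10^{-3}\log(1/\epsilon)+O(\log\log(1/\epsilon))$. This proves (b).

A *cycle* runs from the start of one $A$-phase to the start of the next. The claims in (c) about its length and the variation of $h$ now follow. It remains to prove (9).

**Step 5: the decrease of $h$.** The meter was damped throughout the preceding $B$-phase. By (7), (13), and (17), it is $O(\epsilon^{1/2-\eta})$ at the start of the $A$-phase. Let $T$ be the length of that phase.

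From then until $v_\downarrow$ has closed again, the meter integrates $|z'|$ a total of $n$ times. While $v_\downarrow$ acts, (14) shows that this input contributes to $\xi_n$ an amount comparable to
$$
\sqrt\epsilon\,T^n\asymp\frac{\sqrt\epsilon}{\varphi}=\frac h{1+h}.
$$
The initial value and the noise contribute $o(\sqrt\epsilon\,T^n)$. Here we use the improved scale $B_i=h$ in (7).

The coordinates $\xi_1,\dots,\xi_{n-1}$ are $o(1)$. The inward term in (4) acts on $\xi_n$ only above about 10, so it does not affect the order of magnitude. Hence $\xi_n\asymp\min\{h,1\}$ while $v_\downarrow$ acts, and
$$
\mu\int G(\xi_n,v_\downarrow)\,dt\asymp\min\{h,1\}.\tag{18}
$$

**Step 6: the increase of $h$.** During the $A$-phase, $\tau$ approaches $1/(1+20\Lambda)$. By Proposition 2(a) and the choice of $\Lambda$, the vector $Y'$ contracts to $O(\epsilon^{1/4-\eta})$. In the following transit, $\tau$ stays in $[0,0.4]$, so the drift of $Y'$ is $O(\|Y'\|)$. Thus $Y'$ is still $O(\epsilon^{1/4-\eta})$ when the $B$-phase begins.

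Normalize by the value $h_0$ of $h$ at that moment. During the $B$-phase, the noise and the variation of $h$ produce an accumulated error at most $C\epsilon^{1/4-\eta}T_j^{3/2}\le\epsilon^{1/5}$. Since $n\ge20\nu$, Proposition 2(c) shows that $Y$ stays within $\epsilon^{1/10}$ of a bounded time shift of $Y^*$. In particular, the inward term in (4) never acts on it.

Consider the interval from the end of this phase until $v_\uparrow$ has closed again. It has length at most 3, and $v_A$ is closed on it. Put $\Delta=\sup|h/h_0-1|$ over this interval. Gronwall's inequality and (3) give
$$
\sup|o-o^*|\le C_0(\epsilon^{1/10}+\Delta),\qquad\Delta\le4\mu\sup|o|+\epsilon^{1/10},
$$
where $C_0$ depends only on $g$. Also $\sup o^*\le e^3\inf o^*$ by Proposition 2(b). Choose $\mu\le e^{-3}/(16C_0)$. Then
$$
\sup|o-o^*|\le\tfrac12\inf o^*+C\epsilon^{1/10}.
$$
By (17), the simulated times on this interval lie in $[\epsilon^{-1/(5n)},\epsilon^{-1/n}]$. Therefore
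$$
c\,o^--C\epsilon^{1/10}\le\mu\int G(o,v_\uparrow)\,dt\le C\,o^++C\epsilon^{1/10}.\tag{19}
$$
By (7), the direct effect of noise on $\log h$ over a cycle is $O(\epsilon^{1/5})$. Subtracting (18) from (19) proves (9). ∎

## Appendix E. Proof of Theorem 1

Set $\beta_l=N_l^{-10n}$. The stated properties of $\beta_l$ follow from Proposition 2.

**The feedback law.** For large $l$, Proposition 2(b) gives two facts:

- If $N_l^{5n}\le1/\epsilon\le N_{l+1}^{100n}$, then $o^-$ and $o^+$ lie between $o_l$ and $o_{l+1}$.
- If $N_l^{5n}\le1/\epsilon\le N_l^{100n}$, then $o^-=o^+=o_l$.

In either case, $o^-\ge c/N_l\ge c\,\epsilon^{1/(5n)}$, which dominates $\epsilon^{1/10}$. So (9) yields constants $c_1,c_2,C_1$ such that, in all late cycles,
$$
\begin{aligned}
h\le c_1o^-&\ \Longrightarrow\ \log(h^+/h)\ge c_2o^-,\\
\min\{h,1\}\ge C_1o^+&\ \Longrightarrow\ \log(h^+/h)\le-c_2o^+ .
\end{aligned}\tag{20}
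$$

Let $\mathcal J_l$ be the time interval on which $N_l^{5n}\le1/\epsilon\le N_l^{10n}$. By (5), its length is at least $cN_l^{20}$, while each cycle in it lasts at most $N_l^{10}$. If cycles cover $\mathcal J_l$, there are thus at least $cN_l^{10}$ of them.

Whenever one of the conditions in (20) holds in $\mathcal J_l$, the cycle moves $\log h$ toward $\log o_l$ by at least $c/N_l$. Consequently, $\mathcal J_l$ is long enough to correct any initial discrepancy of size $O(\log N_l)$ in $\log h$.

**Proof of (ii).** Let $\sigma_l\to0$, so that eventually $C_1o^+\le1$. The events $\mathcal E_k$ increase with $k$, so by Lemma 1 they almost surely hold for all large $k$. Times with $\|\theta\|\le\epsilon^{1/4}$ satisfy the claim. The other times fall into intervals to which Lemma 2 applies.

Suppose first that one such interval is unbounded. Period (a) must end, because exponential decay would take the norm below $\epsilon^{1/4}$. Cycles then continue forever, and (20) keeps $h$ bounded.

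For all large $l$, the preceding count gives $h\le C\sigma_l$ at the end of $\mathcal J_l$. By (20), and since $h$ varies by less than a factor 2 within a cycle, we have
$$
h\le C\max\{\sigma_l,\sigma_{l+1}\}
$$
until the end of $\mathcal J_{l+1}$. This is the claim, because $\|\theta\|\asymp h$.

Otherwise, every sufficiently late interval starts with $\|\theta\|\asymp\epsilon^{1/4}$. Period (a) then has bounded length. Throughout periods (a) and (b), we have $\|\theta\|\le C\epsilon^{1/8}=o(o^-)$. So cycles begin below the claimed bound, and (20) keeps $h$ bounded.

If the cycles begin before $\mathcal J_l$, the previous argument applies for as long as the interval lasts. If they begin later, (20) alone preserves the claimed bound until the end of $\mathcal J_{l+1}$. This proves (ii).

**Proof of (i).** From any initial condition, consider a sample path that reaches the hub and then visits, in cyclic order, the path $[\theta^\circ]$ and the paths for the orthogonal basis of $(\theta^\circ)^\perp$. Let it always choose action 1, and receive reward $+1$ at $[\theta^\circ]$.

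These updates act separately on orthogonal directions, and each direction receives infinite total stepsize. So $\Theta_k$ converges along this path to a positive multiple of $\theta^\circ$. Every finite initial segment of the path has positive probability.

By Lemma 1, for all large $k$ it therefore has positive probability that $\Theta_k$ is close to this multiple and $\mathcal E_k$ holds. If $\Theta_{k_0}=\theta^\circ$ and $k_0$ is large, we may take $k=k_0$, and the probability tends to one.

On this event, period (a) is empty, and $h\ge c\,\epsilon^{1/8}$ throughout period (b). By (20), a cycle can end below its initial value of $h$ only if that value exceeds $c_1o^-\ge c\,\epsilon^{1/(5n)}$. Since $\epsilon$ decreases, the bound $h\ge c\,\epsilon^{1/8}$ persists. The norm thus never falls to $\epsilon^{1/4}$, and cycles continue forever.

At the start of $\mathcal J_l$, we have $\log(1/h)\le C\log N_l$. The count of cycles gives $h\ge c\sigma_l$ at its end. By (20),
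$$
h\ge c\min\{\sigma_l,\sigma_{l+1}\}
$$
until the end of $\mathcal J_{l+1}$. As $\|\theta\|\ge h$, this proves (i). ∎
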